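\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Klow}{K_{\mathrm{low}}}
\newcommand{\ubot}{u_{\mathrm{bot}}}
\newcommand{\utop}{u_{\mathrm{top}}}

\title{When Is Sharing Deterministic?\\ A Short Proof and a Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regulator decides whether a commercial user may share a resource with an incumbent who cannot be paid. The user's fee must equal, in expectation, the cost of inspecting the incumbent's claims. Bobbio, Berry, Honig, Nguyen, Subramanian and Vohra state that every optimal mechanism is deterministic when commercial values have a regular distribution and the inspection cost exceeds an explicit bound. They treat interference that is independent of the commercial value, and ``power'' interference that is proportional to it. We give a short argument: round each lottery to a threshold, then move the thresholds toward the first best until the budget balances. For independent interference this proves their theorem with no added hypothesis. For power interference it needs a further condition on the value distribution, which holds for the uniform distribution and for the Gaussian used in their experiments. Some condition is unavoidable, because we show that the theorem as stated is false for power interference. We also correct their threshold formula for independent interference. We recover their threshold for power interference under our condition and one more on the inspection cost.
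\end{abstract}

\noindent\textbf{Keywords:} Mechanism Design $\cdot$ Costly Inspection $\cdot$ Spectrum Sharing $\cdot$ Deterministic Mechanisms

\section{Introduction}\label{sec:intro}

A satellite operator asks to transmit in a band reserved for a radio telescope. The operator knows what access is worth, the astronomers know how much harm it would do, and the regulator knows neither. A fee can keep the operator honest. The astronomers can neither pay nor be paid, so their claims have to be checked by measurement. If the fees must exactly fund the measurements, should the regulator ever use a lottery?

Bobbio et al.~\cite{bobbio} formulate this problem and answer no. Their main theorem, which opens Section~3 of~\cite{bobbio}, says that the allocation and inspection probabilities of every optimal mechanism are binary almost everywhere. Their argument first treats high commercial values and infinite inspection costs, then rules out constant thresholds, and finally runs a case analysis of local exchanges of probability mass. We replace all of this by one global comparison. We cannot prove the whole of the stated theorem, because part of it is false.

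\subsection*{Contributions}

All results use the standing assumptions of~\cite{bobbio}: the commercial value has a regular distribution, and the inspection cost $K$ lies above a bound $\Klow$ recalled in Section~\ref{sec:model}.

\paragraph{A short proof.}
Theorem~\ref{thm:main} shows that every optimal mechanism is deterministic. For independent interference it has the full strength of the original. For power interference it assumes an additional condition~\eqref{eq:P} on the distribution of the commercial value. The proof is Appendix~\ref{app:main}. It uses only one-variable calculus and Fubini's theorem, and it does not depend on the other appendices.

\paragraph{A counterexample.}
Theorem~\ref{thm:counter} gives instances with power interference that satisfy all the assumptions of~\cite{bobbio}, and in which every optimal mechanism randomizes.

\paragraph{Solution structure.}
Theorem~\ref{thm:indep} finds the unique optimum for independent interference. Its boundary is in general not the line of slope one given in~\cite{bobbio}. Theorem~\ref{thm:power} confirms the two-level threshold of~\cite{bobbio} for power interference, under~\eqref{eq:P} and a further condition on $K$.

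\paragraph{Paper structure.}
Section~\ref{sec:model} recalls the model. Section~\ref{sec:properties} states the positive results, Section~\ref{sec:limits} states the counterexample, and Section~\ref{sec:conclusions} concludes. The proofs are in Appendices~\ref{app:main}--\ref{app:counter}.

\subsection{Related Work}

The model, the bound $\Klow$ and the claim of determinism are due to~\cite{bobbio}, which builds on the model with one-sided private information in~\cite{measurements}. We know of no other proof of that claim, and we use none of the lemmas of~\cite{bobbio}. Costly verification goes back to Townsend~\cite{townsend}. Ben-Porath, Dekel and Lipman~\cite{bdl} study it without transfers. From them comes the idea of bounding inspection below by the excess of the allocation over its lowest value, and then optimizing over that lowest value. Hu and Li~\cite{huli} show that lotteries can be necessary under costly verification when items differ in quality. Our counterexample has a single resource, and its lottery serves to raise money.

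Our tools are classical. The expression for expected fees is Myerson's~\cite{myerson}, and the optimality of a threshold against a single buyer is due to~\cite{myerson,rz}. Our rounding step is a weighted form of Steffensen's inequality~\cite{steffensen}. Differentiating a running threshold, as we do in Lemma~\ref{lem:round}, is a familiar way of proving that inequality. What we add is that rounding does not increase inspection, and that any money it frees can be turned into welfare. The multiplier on the budget in Theorem~\ref{thm:indep} follows Myerson and Satterthwaite~\cite{ms}.

\section{Model}\label{sec:model}

The incumbent has a private type $\alpha\in[0,\bar\alpha]$ and the commercial user has a private value $u\in[0,\bar u]$. They are independent, with continuous positive densities $f,g$ and distribution functions $F,G$. We write $\E$ for the expectation over both and $\E_\alpha$ for the expectation over $\alpha$ alone. Exclusive use is worth $v>0$ to the incumbent. Relative to sharing, it changes welfare by
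\[
w(\alpha,u)=\min\{v,t(\alpha,u)\}-u .
\]
Here $t=\alpha$ under \emph{independent interference}, and $t=\alpha u$ with $\bar\alpha>1$ under \emph{power interference}. Put
\[
r(u)=\frac{1-G(u)}{g(u)}-u,\qquad R(x)=\int_0^x rg\,du=x\,(1-G(x)).
\]
We assume throughout that $G$ is \emph{regular}, meaning that $r$ is nonincreasing.\footnote{Section~2 of~\cite{bobbio} uses the letter $r$ both for this function and for $rg=1-G-ug$, and asks that it decrease. The optimization problem and the proofs there use the meaning adopted here. In our counterexample both functions are strictly decreasing.}

A \emph{mechanism} is a pair of measurable functions $a,c$ of $(\alpha,u)$ with values in $[0,1]$. They are the probabilities of exclusive use and of inspection. With $b(u)=a(0,u)$, they must satisfy everywhere
\begin{equation}\label{eq:mech}
a(\alpha,\cdot)\text{ is nonincreasing},\qquad b\le a,\qquad a-b\le ac,\qquad c\le a .
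\end{equation}
The first condition is the commercial user's incentive constraint and the next two are the incumbent's. The expected fee is $\E[ra]$. Welfare (up to a constant) and the budget surplus are therefore
\[
W(a)=\E[wa],\qquad S(a,c)=\E[ra]-K\,\E[c].
\]
A mechanism is \emph{feasible} if $S=0$, and \emph{optimal} if it maximizes $W$ among feasible mechanisms. This is the regulator's problem of~\cite[Section~2]{bobbio}. As in that paper, inspection is expensive:
\[
K>0\qquad\text{and}\qquad K\ge \Klow:=\E[\,r\mid w>0\,].
\]

A \emph{threshold rule} is a measurable map $\tau:[0,\bar\alpha]\to[0,\bar u]$ with $\tau(\alpha)\ge\tau(0)$ for all $\alpha$. It defines the binary functions
\[
a_\tau=\one\{u<\tau(\alpha)\},\qquad c_\tau=\one\{\tau(0)\le u<\tau(\alpha)\},
\]
which satisfy~\eqref{eq:mech}. We write $W(\tau)$ and $S(\tau)$ for their welfare and surplus. Note that
\[
S(\tau)=\E_\alpha\bigl[R(\tau(\alpha))-K\bigl(G(\tau(\alpha))-G(\tau(0))\bigr)\bigr]
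\]
is continuous under pointwise convergence of $\tau$.

The \emph{first best} is the rule $\tau^*(\alpha)=\min\{\alpha,v,\bar u\}$ under independent interference, and $\tau^*(\alpha)=\min\{v,\bar u\}\one\{\alpha>1\}$ under power interference. For almost every $\alpha$, the function $w(\alpha,\cdot)$ is positive on $(0,\tau^*(\alpha))$ and negative on $(\tau^*(\alpha),\bar u]$. Since $\tau^*(0)=0$,
\begin{equation}\label{eq:fb}
S(\tau^*)=(\Klow-K)\,\Prob(w>0)\le0 .
\end{equation}

\section{Properties of the Optimal Mechanism}\label{sec:properties}

For power interference we use the following condition on $(0,\bar u]$:
\begin{equation}\label{eq:P}
\frac{r(u)}{u}\ \text{ is strictly decreasing},\qquad
\frac1u\int_0^u x\,g(x)\,dx\ \text{ is nondecreasing}. \tag{P}
\end{equation}

\begin{theorem}\label{thm:main}
Let $G$ be regular, $K>0$ and $K\ge\Klow$. Assume either independent interference, or power interference together with~\eqref{eq:P}. Then every optimal mechanism equals $(a_\tau,c_\tau)$ almost everywhere for some threshold rule $\tau$. In particular, its allocation and inspection probabilities are binary almost everywhere.
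\end{theorem}

The proof replaces each function $a(\alpha,\cdot)$ by the threshold with the same mass. Mass is measured by $g\,du$ under independent interference and by $ug\,du$ under power interference. Welfare and fees can only rise, and inspection can only fall. If a surplus results, we move all thresholds toward the first best. Welfare rises along the way, and by~\eqref{eq:fb} the budget balances at some point.

The first half of~\eqref{eq:P} holds whenever the hazard rate of $G$ is nondecreasing. The second half holds whenever $g(x)\le2g(u)$ for all $x\le u$, since then $\int_0^u xg(x)\,dx\le u^2g(u)$. So~\eqref{eq:P} covers every nondecreasing density, including the uniform one. It also covers the Gaussian with parameters $(5,7)$ truncated to $[0,10]$ that is used in the experiments of~\cite{bobbio}. That density is log-concave and varies by a factor $e^{25/98}<2$. Nothing further is assumed about $f$.

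To describe the thresholds, let $z(h)$ denote the length of $\{u\in[0,\bar u]:h(u)>0\}$. If $h$ is continuous and nonincreasing with at most one zero, then $z(h)$ is that zero, or an endpoint of $[0,\bar u]$ if there is none.

\subsection{Optimal Policy for Independent Interference}

\begin{theorem}\label{thm:indep}
Assume independent interference, $G$ regular and $K>\Klow$. For $\lambda>0$ define
\[
V_\lambda=w+\lambda r,\qquad H_\lambda(u)=\E_\alpha\min\{V_\lambda(\alpha,u),\lambda K\},\qquad
\tau_\lambda(\alpha)=\max\bigl\{z(H_\lambda),\,z(V_\lambda(\alpha,\cdot)-\lambda K)\bigr\}.
\]
Some $\lambda>0$ satisfies $S(\tau_\lambda)=0$. For this $\lambda$, the rule $\tau_\lambda$ gives the unique optimal mechanism up to null sets.

If also $v\le\bar u$, then $\ubot=\tau_\lambda(0)$ and $\utop=\tau_\lambda(\bar\alpha)$ satisfy $0<\ubot<\utop<v$. For $\ubot<u<\utop$, the incumbent is inspected and keeps exclusive use exactly when
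\begin{equation}\label{eq:boundary}
\alpha>u+\lambda\,(K-r(u)),
\end{equation}
and the right-hand side lies in $(0,\bar\alpha)$.
\end{theorem}

These are the three regions described in~\cite[Section~3.1]{bobbio}, but the middle boundary differs. In that paper $\alpha-u$ is constant along the boundary. In~\eqref{eq:boundary} it is strictly increasing whenever $r$ is strictly decreasing. So the formula of~\cite{bobbio} does not give the optimum in any instance with $r$ strictly decreasing, $v\le\bar u$ and $K>\Klow$. For example, if $g$ is uniform on $[0,1]$, the boundary is $\alpha=(1+2\lambda)u+\lambda(K-1)$.

\subsection{Optimal Policy for Power Interference}

\begin{theorem}\label{thm:power}
Assume power interference and the hypotheses of Theorem~\ref{thm:main}, including~\eqref{eq:P}. Assume also that $\kappa(u)=(K-r(u))/u$ is strictly decreasing on $(0,\bar u]$. Then every optimal mechanism is given almost everywhere by a rule
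\[
\tau(\alpha)=\begin{cases}\ubot,&\alpha\le\theta,\\ \utop,&\alpha>\theta,\end{cases}
\]
where $0\le\ubot\le\utop\le v$, $1\le\theta\le\bar\alpha$ and $R(\ubot)=(1-F(\theta))\int_{\ubot}^{\utop}(K-r)g\,du$.
\end{theorem}

This is the shape stated in~\cite[Section~3.2]{bobbio}. If $r$ is continuously differentiable, the condition on $\kappa$ holds as soon as $K>\max_u\,(r(u)-ur'(u))$. For uniform $g$ it reads $K>\bar u$.

\section{Limits of Deterministic Mechanisms}\label{sec:limits}

Condition~\eqref{eq:P} cannot be deleted from Theorem~\ref{thm:main}. Given $n$ and $K$, consider power interference with
\begin{equation}\label{eq:instance}
\bar u=v=n,\qquad g(u)=\frac{1+1/n}{(1+u)^2},\qquad f\text{ uniform on }[0,2-2\varepsilon],\qquad \varepsilon=\frac{2n}{5K\,\E[u]} .
\end{equation}
A direct computation gives
\begin{equation}\label{eq:instance2}
R(u)=\frac{u}{1+u}\Bigl(1-\frac un\Bigr),\qquad r(u)=1-\frac{(1+u)^2}{n+1}.
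\end{equation}
Thus $r$, $rg$ and $r/u$ are all strictly decreasing. For large $K$ we have $\bar\alpha>1$ and $\Klow=R(n)=0$. Every assumption of~\cite{bobbio} then holds, and so does the first half of~\eqref{eq:P}.

\begin{theorem}\label{thm:counter}
Let $n$ be sufficiently large, and let $K$ be sufficiently large in terms of $n$. Then instance~\eqref{eq:instance} has an optimal mechanism, and no optimal mechanism has an allocation that is binary almost everywhere.
\end{theorem}

In this instance fees are best raised at a low price, while inspections are most valuable at high $u$. A deterministic mechanism that posts a low price and protects a type $\alpha$ at a high value of $u$ must inspect that type at all values in between. A lottery can sell most of the access at the low price and keep its inspections for high $u$.

\section{Conclusions \& Future Work}\label{sec:conclusions}

For regular $G$ and expensive inspection, determinism under independent interference follows from a rounding argument and the intermediate value theorem. Under power interference the same argument works given~\eqref{eq:P}, and without~\eqref{eq:P} the conclusion can fail. We do not claim that~\eqref{eq:P} is necessary. It remains open to characterize the densities $g$ for which determinism holds for every $f$, and to describe the optimal lotteries when it fails. We have not treated $K<\Klow$.

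\appendix

\section{Appendix: The Optimal Mechanism Is Deterministic}\label{app:main}

\begin{lemma}[Rounding]\label{lem:round}
Under the hypotheses of Theorem~\ref{thm:main}, every mechanism $(a,c)$ admits a threshold rule $\tau$ with $W(\tau)\ge W(a)$ and $S(\tau)\ge S(a,c)$. One of the inequalities is strict unless $a$ is binary almost everywhere.
\end{lemma}

\begin{proof}
Let $\omega(u)=1$ under independent interference and $\omega(u)=u$ under power interference. Then $w/\omega$ and $r/\omega$ are nonincreasing in $u>0$. The first is strictly decreasing in the independent case, and the second in the power case. Put $y(x)=\int_0^x\omega g\,du$ and define $\tau$ by
\[
y(\tau(\alpha))=\int_0^{\bar u}a(\alpha,u)\,\omega g\,du .
\]
This is a threshold rule because $a\ge b$. If $\tau(\alpha)=0$, then $a$, $c$, $a_\tau$ and $c_\tau$ all vanish at $(\alpha,u)$ for $u>0$. So fix $\alpha$ with $\tau(\alpha)>0$, and regard all functions as functions of $u$.

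\emph{Welfare and fees.} Let $h$ be $w$ or $r$. Since $\int(a_\tau-a)\,\omega g\,du=0$,
\[
\int_0^{\bar u} h\,(a_\tau-a)\,g\,du=\int_0^{\bar u}\Bigl[\frac h\omega(u)-\frac h\omega(\tau(\alpha))\Bigr](a_\tau-a)\,\omega g\,du\ \ge\ 0 .
\]
Indeed, the bracket and $a_\tau-a$ are both nonnegative below $\tau(\alpha)$ and both nonpositive above it. If $h/\omega$ is strictly decreasing, equality forces $a=a_\tau$ for almost every $u$.

\emph{Inspection.} It remains to show that
\begin{equation}\label{eq:insp}
G(\tau(\alpha))-G(\tau(0))\le\int_0^{\bar u}cg\,du ,
\end{equation}
as the lemma then follows by averaging over $\alpha$. If $\omega=1$, the left side is $\int(a-b)g\,du$, and $a-b\le c$ by~\eqref{eq:mech}. This finishes the independent case.

If $\omega=u$, define running thresholds $B(u)\le A(u)\le u$ by
\[
y(A(u))=\int_0^u a\,dy,\qquad y(B(u))=\int_0^u b\,dy .
\]
Since $a$ is nonincreasing, for $u>0$ we have $A(u)>0$ and $y(A(u))\ge a(u)y(u)$. By~\eqref{eq:P}, $y(A)/A\le y(u)/u$. Hence $A\ge au$. Both $A$ and $B$ are locally Lipschitz on $(0,\bar u]$. Differentiating their definitions gives, almost everywhere, $(G\circ A)'=aug/A$ and $(G\circ B)'\ge bug/A$. For the latter, either $B>0$ on $(0,\bar u]$ and the derivative is $bug/B$, or $B$ and $b$ both vanish there. Therefore
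\[
(G\circ A-G\circ B)'\le\frac{(a-b)\,u}{A}\,g\le\frac{au}{A}\,cg\le cg .
\]
As $u$ goes from $0$ to $\bar u$, the pair $(A,B)$ goes from $(0,0)$ to $(\tau(\alpha),\tau(0))$. Integration gives~\eqref{eq:insp}.
\end{proof}

\begin{lemma}[Spending a surplus]\label{lem:spend}
Let $K\ge\Klow$ and let $(a,c)$ be optimal. If a threshold rule satisfies $W(\tau)\ge W(a)$ and $S(\tau)\ge0$, then both inequalities are equalities.
\end{lemma}

\begin{proof}
Suppose $S(\tau)>0$. Then $\tau\ne\tau^*$ on a set of positive measure. Otherwise $\tau(0)\le\operatorname{ess\,inf}\tau^*=0$, and so $S(\tau)=S(\tau^*)\le0$. By~\eqref{eq:fb} and continuity, the threshold rule $(1-\eta)\tau+\eta\tau^*$ has zero surplus for some $\eta\in(0,1]$. Up to a null set, moving toward $\tau^*$ adds exclusive use only where $w>0$ and removes it only where $w<0$. So this feasible rule has welfare above $W(\tau)\ge W(a)$, a contradiction. Hence $S(\tau)=0$. Then $\tau$ is feasible, and $W(\tau)\le W(a)$.
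\end{proof}

\begin{lemma}\label{lem:binary}
If $(a,c)$ is any mechanism with $a$ binary almost everywhere, then some threshold rule satisfies $a=a_\tau$ and $c\ge c_\tau$ almost everywhere.
\end{lemma}

\begin{proof}
Let $\tau(\alpha)$ be the length of the initial interval $\{u:a(\alpha,u)>0\}$. Then $\tau\ge\tau(0)$, and $a=a_\tau$ almost everywhere. For $\tau(0)<u<\tau(\alpha)$ we have $b=0<a$, so $a-b\le ac$ forces $c=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $(a,c)$ be optimal, so that $S(a,c)=0$. By Lemma~\ref{lem:spend}, neither inequality of Lemma~\ref{lem:round} is strict. Hence $a$ is binary almost everywhere. The rule $\tau$ of Lemma~\ref{lem:binary} then has $W(\tau)=W(a)$ and $S(\tau)=K\,\E[c-c_\tau]\ge0$. Lemma~\ref{lem:spend} gives $S(\tau)=0$, so $c=c_\tau$ almost everywhere.
\end{proof}

\section{Appendix: Determining the Thresholds}\label{app:thresholds}

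\subsection{Threshold Solution for $t(\alpha,u)=\alpha$}

\begin{proof}[Proof of Theorem~\ref{thm:indep}]
Fix $\lambda>0$. Write $V=V_\lambda$, $H=H_\lambda$, $s=z(H)$ and $x(\alpha)=z(V(\alpha,\cdot)-\lambda K)$. The function $V$ is continuous, nondecreasing in $\alpha$ and strictly decreasing in $u$. So $H$ is continuous and nonincreasing. If $H(u)=0$, then $V(\cdot,u)<\lambda K$ with positive probability, and $H$ is negative to the right of $u$. Thus $H$ has at most one zero. If $V(0,u)>\lambda K$, then $H(u)=\lambda K>0$. Hence $x(0)\le s$, and $\tau_\lambda$ is a threshold rule with $\tau_\lambda(0)=s$.

\emph{An upper bound.} Every mechanism has $c\ge a-b$ and $b\le a\le1$, so
\[
Va-\lambda Kc\ \le\ Vb+(V-\lambda K)(a-b)\ \le\ Vb+(V-\lambda K)^+(1-b)\ =\ (V-\lambda K)^++b\min\{V,\lambda K\}.
\]
Since $b$ depends only on $u$, taking expectations gives
\begin{equation}\label{eq:lagr}
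W+\lambda S\ \le\ \E[(V-\lambda K)^+]+\E[H^+].
\end{equation}
Equality holds exactly when, almost everywhere, $b=\one\{u<s\}$, $a=\max\{b,\one\{u<x(\alpha)\}\}$ and $c=a-b$. So $\tau_\lambda$ attains the bound, and every mechanism that attains it agrees with $\tau_\lambda$ almost everywhere.

\emph{Choice of $\lambda$.} The functions defining $s$ and $x(\alpha)$ are continuous in $\lambda$ and have at most one zero in $u$. So $\tau_\lambda(\alpha)$, and hence $S(\tau_\lambda)$, is continuous in $\lambda$. As $\lambda\downarrow0$ we have $x(\alpha)\to\tau^*(\alpha)$. Also $s\to0$, because $\E_\alpha\min\{w,0\}<0$ for every $u>0$. Therefore $S(\tau_\lambda)\to S(\tau^*)<0$. On the other hand, the constant rule $\bar u/2$ has surplus $R(\bar u/2)>0$. Since $W$ is bounded and $\tau_\lambda$ maximizes $W+\lambda S$, we get $S(\tau_\lambda)>0$ for large $\lambda$. So $S(\tau_\lambda)=0$ for some $\lambda>0$. Optimality and uniqueness now follow from~\eqref{eq:lagr} and its equality case.

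\emph{The case $v\le\bar u$.} Since $r(0)>0$, we have $H(0)>0$ and $s>0$. Since $r(\bar u)=-\bar u$, we have $V(\cdot,\bar u)<0$ and $\tau_\lambda<\bar u$. The expected fee $\E_\alpha R(\tau_\lambda(\alpha))$ is therefore positive. By budget balance, inspection has positive probability, so $\utop=x(\bar\alpha)>s=\ubot$. As $w>0$ implies $u<v$, we have $K>\Klow\ge r(v)$. This gives $V(\bar\alpha,v)<\lambda K$ and $\utop<v$.

Finally, for $\ubot<u<\utop$ we have $V(0,u)<\lambda K<V(\bar\alpha,u)$. Equivalently, $0<u+\lambda(K-r(u))<\min\{v,\bar\alpha\}$. For such $u$, the condition $V(\alpha,u)>\lambda K$ is exactly~\eqref{eq:boundary}.
\end{proof}

\subsection{Threshold Solution for $t(\alpha,u)=\alpha u$}

We use Lyapunov's theorem~\cite{lyapunov}: if $\Phi$ is an integrable $\mathbb{R}^2$-valued function on an atomless probability space, then the integrals of $\Phi$ over measurable sets form a convex set.

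\begin{proof}[Proof of Theorem~\ref{thm:power}]
By Theorem~\ref{thm:main}, the optimal mechanism comes from a threshold rule $\tau$. Put $s=\tau(0)$, and consider the pairs $(W(\tau'),S(\tau'))$ over all threshold rules with $\tau'(0)=s$. Two such rules can be spliced along any measurable set of types $\alpha$. By Lyapunov's theorem the pairs therefore form a convex set. By Lemma~\ref{lem:spend}, this set misses the open quadrant $\{W>W(\tau),\,S>0\}$. A separating line gives $\nu,\lambda\ge0$, not both zero, such that $\tau$ maximizes $\nu W+\lambda S$ among these rules.

It follows that, for almost every $\alpha$, the point $\tau(\alpha)$ maximizes
\[
J_\alpha(x)=\int_s^x\bigl(\nu w-\lambda(K-r)\bigr)g\,du=\int_s^x\min\{h_1,h_2\}\,g\,du
\]
over $x\in[s,\bar u]$, where
\[
h_1=u\bigl(\nu(\alpha-1)-\lambda\kappa(u)\bigr),\qquad h_2=\nu(v-u)-\lambda(K-r(u)).
\]
Otherwise a single rational $x$ would do better on a set of types of positive measure.

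Note that $\kappa\ge\kappa(\bar u)=1+K/\bar u>0$. So if $\nu=0$, then $\tau=s$ almost everywhere. Let $\nu>0$. Then $h_2$ is strictly decreasing and does not depend on $\alpha$, and $x_2:=z(h_2)\le v$. If $x_2\le s$, again $\tau=s$ almost everywhere. In these two cases take $\ubot=\utop=s$ and $\theta=1$.

Suppose $x_2>s$. The integrand is negative beyond $x_2$, and on $(s,x_2)$ it has the sign of $h_1$. For $\alpha\ne1$, the function $h_1$ has at most one zero there, and can only change from negative to positive. So only $s$ and $x_2$ can maximize $J_\alpha$. Now $J_\alpha(s)=0$, while $J_\alpha(x_2)$ is nondecreasing in $\alpha$ and negative for $\alpha<1$. If $J_\alpha(x_2)=0$, then $h_1<h_2$ on a subinterval of $(s,x_2)$, so $J_{\alpha'}(x_2)>0$ for all $\alpha'>\alpha$. Hence there is $\theta\in[1,\bar\alpha]$ such that, almost everywhere, $\tau=s$ below $\theta$ and $\tau=x_2$ above it. Take $\ubot=s$ and $\utop=x_2$.

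If $s>v$, the cases above give $\tau=s$ almost everywhere. The constant rule $v$ would then have higher welfare and surplus $R(v)\ge0$, contrary to Lemma~\ref{lem:spend}. So $s\le v$. The last equation of the theorem is $S(\tau)=0$.
\end{proof}

\section{Appendix: The Counterexample}\label{app:counter}

We first check that an optimum exists, so that the claim we refute cannot hold vacuously. We use two standard facts. The first is the rearrangement inequality~\cite{hlp}: among bounded functions of $\alpha$ with a given distribution, the nondecreasing one maximizes the expected product with a given bounded nondecreasing function. The second is Helly's selection theorem. A uniformly bounded sequence of monotone functions on an interval has an everywhere convergent subsequence. For functions on a rectangle that are nondecreasing in one variable and nonincreasing in the other, it has an almost everywhere convergent subsequence.

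\begin{lemma}\label{lem:exist}
Under either kind of interference, an optimal mechanism exists.
\end{lemma}

\begin{proof}
Let $\ell=1-b/a$ if $a>0$, and $\ell=0$ if $a=0$. This is a lower semicontinuous function of $(a,b)$ on $0\le b\le a\le1$. The constraints on $c$ read $\ell\le c\le a$. Taking $c$ to be a convex combination of $\ell$ and $a$, we see that $a$ is part of a feasible mechanism exactly when:
\begin{enumerate}
\item[(i)] $a$ is nonincreasing in $u$;
\item[(ii)] $(a,b)$ lies everywhere in the closed set $\{0\le b\le a\le1,\ a(1-a)\le b\}$;
\item[(iii)] $K\,\E[\ell]\le\E[ra]\le K\,\E[a]$.
\end{enumerate}
The allocation $a=0$ qualifies. Take a maximizing sequence $a_j$. For each $u$ and each $\alpha>0$, replace $a_j(\alpha,u)$ by the lower $F(\alpha)$-quantile of $a_j(\cdot,u)$, and keep $b_j$ unchanged. This preserves (i) and (ii). It preserves the distribution of $a_j(\cdot,u)$, and hence (iii). It does not lower $W$, because $w$ is nondecreasing in $\alpha$.

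Now each $a_j$ is also nondecreasing in $\alpha$. Pass to a subsequence along which $b_j$ converges everywhere and $a_j$ converges almost everywhere. Then $a=\limsup a_j$ satisfies (i) and (ii). By Fatou's lemma and bounded convergence, it satisfies (iii) and attains the supremum of $W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Put $C=1+1/n$ and $Y=\E[u]$. Then $Y\to\infty$ as $n\to\infty$. Also $\E[\alpha]=1-\varepsilon$ and $K\varepsilon/n=2/(5Y)$. By Lemma~\ref{lem:exist}, it suffices to show that $KW/n<0.001$ for all feasible mechanisms with a binary allocation, and $KW/n>0.003$ for some feasible mechanism.

\emph{Binary allocations.} By Lemma~\ref{lem:binary}, it is enough to bound $W(\tau)$ for threshold rules with $S(\tau)\ge0$. Let $s=\tau(0)$ and $D=\int_s^n ug\,du\in[0,Y]$. We have $a_\tau=\one\{u<s\}+c_\tau$ and $r\le1$, so $S(\tau)\ge0$ gives
\[
(K-1)\,\E[c_\tau]\le R(s)=s\,(1-G(s)).
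\]
The conditional mean of $u$ on $[s,\tau(\alpha))$ is at most its conditional mean on $[s,n]$, which is $D/(1-G(s))$. Hence $\E[uc_\tau]\le sD/(K-1)$, and this also holds if $s=n$. From $ug(u)\le C/u$ we get $s\le ne^{-D/C}$. Finally $w\le(\alpha-1)u\le u$, so $W(\tau)\le-\varepsilon(Y-D)+\E[uc_\tau]$. Altogether,
\[
\frac Kn\,W(\tau)\ \le\ -\frac25\Bigl(1-\frac DY\Bigr)+\frac{K}{K-1}\,De^{-D/C}.
\]
Let $n,K\ge100$. If $D\le Y/20$, the right side is at most $-0.38+\frac{100}{99}\cdot\frac{1.01}{e}<0$. If $D>Y/20$, it is at most $2De^{-D/2}$. This is below $0.001$ once $n$ is large, whatever $K\ge100$ is.

\emph{A lottery.} Let $p=1/10$ and $m=n/2>100$, and put
\[
b(u)=\begin{cases}1,&u<99,\\ p,&99\le u<m-1,\\ p(1-p),&m-1\le u<m,\\ 0,&u\ge m.\end{cases}
\]
For $0\le\delta\le0.01$, set $a=c=p$ on the box $(\bar\alpha-\delta,\bar\alpha]\times[m-1,m)$. Set $a=b$ and $c=0$ elsewhere. This satisfies~\eqref{eq:mech}, since $a-b=p^2=ac$ on the box.

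Each $a(\alpha,\cdot)$ is a convex combination of the thresholds $99$, $m-1$ and $m$, with weight $1-p$ on the first. Since $0\le R\le1$ by~\eqref{eq:instance2}, the expected fee lies between $(1-p)R(99)$ and $1$. So $S>0$ at $\delta=0$. For fixed $n$ and large $K$, we have $\varepsilon\le0.005$, and $S<0$ at $\delta=0.01$. By continuity, some $\delta$ in between makes the mechanism feasible. For this $\delta$ we have $K\,\E[c]\ge(1-p)R(99)$.

Wherever $a>0$ we have $\alpha u\le v$, so $w=(\alpha-1)u$. On the box, $w\ge0.98\,(m-1)$. Moreover $a=b+pc$ and $\E[ub]\le99+pY$. Therefore
\[
\frac Kn\,W(a)=\frac Kn\bigl(-\varepsilon\,\E[ub]+p\,\E[wc]\bigr)\ \ge\ -\frac25\Bigl(\frac{99}{Y}+p\Bigr)+0.98\,p(1-p)\,R(99)\,\frac{m-1}{n}.
\]
The right side does not depend on $K$. As $n\to\infty$, it tends to $-0.04+0.98\cdot0.09\cdot0.99/2>0.0036$. So it exceeds $0.003$ for large $n$.
\end{proof}

\end{document}
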